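# Affine-Invariant Approximation of Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Reducing an influence diagram (ID) to Bayesian network (BN) inference produces tables that are exponential in the number of relevant observations. This paper gives a randomized approximation scheme that avoids those tables and performs inference only in networks without information arcs. Its error is an arbitrarily small fraction of the difference between the best and the worst policy, for utilities of any sign. The scheme cuts the ID into consecutive segments. It is fully polynomial, for any number of observations and segments, when each segment has few plans, easy inference, a small interface and transfer matrices of bounded rank. Easy inference alone does not suffice: approximation is PSPACE-hard for binary IDs whose underlying networks have constant treewidth.

## 1 Introduction

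An influence diagram (ID) (Howard and Matheson 1984) extends a Bayesian network (BN) with decisions and utilities. Arcs into decision nodes, called *information arcs*, say what is known when each decision is made.

Cooper (1988), Shachter and Peot (1992) and Zhang (1998) reduced ID evaluation to BN inference. Zhang sought the easiest possible inference problems and pointed to approximate ID algorithms as a possible benefit. His method still tabulates a function of all the relevant parents of each decision node. A decision that relies on a hundred sensors is therefore out of reach, even if the underlying BN is a tree.

An approximate method needs a measure of error, and the two usual ones have drawbacks. Relative error changes when a constant is added to the utilities, although the decision problem stays the same. An absolute error that is a fraction of the utility range says little when decisions matter only in rare events. We measure error against the *stake*

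$$R=V^+-V^-,$$

where $V^+$ and $V^-$ are the largest and smallest expected utilities of a policy. This measure is familiar in optimization (e.g. Vavasis 1992) and is invariant under positive affine changes of utility. An error of $\varepsilon R$ implies the usual absolute guarantee and, for non-negative utilities, the relative one. It is harder to achieve than either, because $R$ can be an exponentially small difference of large numbers.

Our main result, Theorem 2, is a scheme that estimates $V^+$ within $\varepsilon R$ and finds a policy that loses at most $\varepsilon R$. For an ID of size $n$ cut into $T$ segments, it takes time

$$\mathrm{poly}(n,N,s,w,1/\varepsilon)\cdot O(\kappa T^2/\varepsilon)^{\kappa-1}.$$

Here $N$ bounds the number of joint decisions within one segment and $s$ the number of states of an interface between segments. The number $w$ bounds the tables needed for inference in a segment *without information arcs*. Finally, $\kappa$ is the rank of the dependence between consecutive interfaces that remains once the segment's observations are known. The number of observations enters only through $n$.

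Section 2 gives the definitions. Section 3 rewrites dynamic programming so that every term is controlled by the stake, and Section 4 turns this into an algorithm. Section 5 gives an example and an application, and Section 6 proves hardness results. Earlier work is compared in Section 7, and Section 8 concludes.

## 2 Influence diagrams and segmentations

An ID is an acyclic graph with random, decision and value nodes. Each random node has a conditional probability table (CPT). Each value node $v$ is childless and has a utility table $f_v$ over its parents. We write $\Omega_X$ for the set of configurations of $X$. Every frame has a *default* value $0$, and every decision has at least two values.

As in Zhang (1998), IDs are regular and no-forgetting: the decisions are totally ordered, and each one sees all earlier decisions and their parents. A random node is *observed* if it is a parent of a decision node, and *hidden* otherwise.

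All table entries are rational. The size $n$ is the number of bits needed to list the graph, frames, CPTs and utility tables. Decision nodes contribute no tables. The product of all denominators is at most $2^n$, and the total utility is at most $2^n$ in absolute value. Putting $\tau=2^{-n-2}$, we therefore have

$$R=0\quad\text{or}\quad R\ge4\tau. \tag{1}$$

Randomized algorithms may toss coins with rational biases.

### 2.1 Segmentations

A *segmentation* is an ordered partition $X_1,\dots,X_T$ of the nodes such that

1. no arc leads from a later segment to an earlier one, and
2. every observed node is a parent of all decision nodes in later segments.

Every ID has the segmentation with $T=1$. A node that is generated early and observed late can be accommodated by leaving it hidden and observing a copy.

The *interface* $Z_t$ consists of the nodes in $X_1\cup\dots\cup X_t$ that have a random or value child in a later segment. Thus $Z_0=Z_T=\emptyset$, and information arcs do not enlarge interfaces.

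Fix a segment $X_t$ with decision nodes $d_1,\dots,d_L$. We omit the index $t$ where possible. Write a configuration of its observed nodes as $o=(o_1,\dots,o_{L+1})$. The block $o_i$ is first seen by $d_i$, and $o_{L+1}$ is seen only in later segments. Blocks may be empty.

A *plan* is a configuration $a=(a_1,\dots,a_L)$ of the segment's decisions. A *local strategy* $\delta$ maps each $o$ to a plan whose $i$th entry depends only on $o_{\le i}$.

Delete the information arcs, and fix a plan $a$ and a value $z$ of $Z_{t-1}$. The random nodes of $X_t$ then form a BN. In it, define the *transfer matrix* and *utility vector*

$$M_{o,a}(z',z)=P(o,\,Z_t=z'\mid z,a),\qquad u_{o,a}(z)=\sum_{v\in X_t}E[f_v\,\mathbf 1_o\mid z,a],$$

where $v$ ranges over value nodes and $\mathbf 1_o$ indicates that $o$ occurs.

### 2.2 Four parameters

Join two random nodes of $X_t$ if they occur together in a CPT or utility table of that segment. We assume that a junction tree for this graph is given with the segmentation. Taking maxima over all segments, let

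- $N$ be the number of plans;
- $s$ be $|\Omega_{Z_t}|$;
- $w$ be the number of configurations of a clique of the junction tree;
- $\kappa$ be the largest rank of a matrix $M_{o,a}$.

Always $\kappa\le s$, and the graph often gives a much better bound. Consider the moral graph formed by the segment's CPTs on its random nodes and $Z_{t-1}$. Suppose every path from $Z_{t-1}$ to $Z_t$, endpoints included, meets an observed node of $X_t$ or a set $C$. For each value of $C$ the product of the CPTs then splits into a part involving $z$ and a part involving $z'$. Hence $M_{o,a}$ has rank at most $|\Omega_C|$.

In particular, $\kappa=1$ if each segment's observations separate its two interfaces. Also $\kappa=1$ when $T=1$.

## 3 Centering theorem

Sampling expected utilities directly gives errors that can be far larger than $R$. This section removes the part of the utility that decisions do not affect.

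### 3.1 Advantages and stakes

A *continuation* $\Delta$ from segment $t$ chooses the decisions in $X_t,\dots,X_T$ as functions of the available observations from those segments. For any real vector $b$ indexed by $\Omega_{Z_{t-1}}$, put

$$J_t(b,\Delta)=\sum_z b(z)\,E[\text{total utility of }X_t,\dots,X_T\mid z,\Delta].$$

Set $J_{T+1}=0$. By the second condition on segmentations, $\Delta$ consists of a local strategy $\delta$ and an arbitrary continuation $\Delta_o$ for each $o$. Consequently,

$$J_t(b,\Delta)=\sum_o\big[\langle u_{o,\delta(o)},b\rangle+J_{t+1}(M_{o,\delta(o)}b,\Delta_o)\big]. \tag{2}$$

Let $J_t^0(b)$ be the value of always choosing the default. This linear function can be computed exactly, backwards in $t$, by BN inference in time $\mathrm{poly}(n,s,w)$. Define

$$A_t(b)=\max_\Delta J_t(b,\Delta)-J_t^0(b),$$

$$R_t(b)=A_t(b)+A_t(-b),\qquad \rho_t(b)=R_t(b)+\tau\|b\|_1.$$

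We call $A_t$ the *advantage*. The number $R_t(b)$ is the difference between the largest and smallest values of $J_t(b,\cdot)$. For $t=1$ the vector $b$ is a scalar, and

$$V^+=J_1^0(1)+A_1(1),\qquad R=R_1(1).$$

The advantage is a maximum of linear functions, one of which is zero. It is therefore non-negative, positively homogeneous and subadditive. It follows that $\rho_t$ is a norm and

$$|A_t(b)-A_t(b')|\le\rho_t(b-b'),\qquad \tau\|b\|_1\le\rho_t(b)\le\|b\|_1/\tau. \tag{3}$$

### 3.2 Centered payoffs

Put

$$F_b(o,a)=\langle u_{o,a},b\rangle+J^0_{t+1}(M_{o,a}b).$$

Let $a^i=(a_1,\dots,a_i,0,\dots,0)$. For a function $\varphi$ of $o$, define

$$(S_i\varphi)(o)=\mathbf 1[o_{>i}=0]\sum_{o'_{>i}}\varphi(o_{\le i},o'_{>i}).$$

Thus $S_i$ sums out the observations that $d_i$ does not see and places the result at their default configuration. The *centered payoff* is

$$G_b(\cdot,a)=\sum_{i=1}^L S_i\big(F_b(\cdot,a^i)-F_b(\cdot,a^{i-1})\big). \tag{4}$$

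**Theorem 1** (Centering Theorem) *For every segment $t$ and every real vector $b$:*

1. $A_t(b)=\max_\delta\sum_o\big[G_b(o,\delta(o))+A_{t+1}(M_{o,\delta(o)}b)\big]$.
2. $\sum_o\rho_{t+1}(M_{o,\delta(o)}b)\le\rho_t(b)$ *for every local strategy $\delta$.*
3. $\sum_o|G_b(o,a)|\le L\rho_t(b)$ *for every plan $a$.*

**Proof.** (1) The plans $\delta(o)^i$ and $\delta(o)^{i-1}$ depend only on $o_{\le i}$. The $i$th term of (4), evaluated along $\delta$ and summed over $o$, is therefore

$$\sum_o\big[F_b(o,\delta(o)^i)-F_b(o,\delta(o)^{i-1})\big].$$

These terms telescope to $\sum_oF_b(o,\delta(o))-J_t^0(b)$. Now maximize (2), first over each $\Delta_o$ and then over $\delta$.

(2) Follow $\delta$ by the best continuation for every $o$, and compare this with following it by the worst. The difference is $\sum_oR_{t+1}(M_{o,\delta(o)}b)$, so this sum is at most $R_t(b)$. Moreover, $M_{o,\delta(o)}(z',z)$ is a probability distribution over $(o,z')$ for each $z$. Hence $\sum_o\|M_{o,\delta(o)}b\|_1\le\|b\|_1$.

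(3) Let $g(o_{\le i})$ be the $i$th term of (4) at $o_{>i}=0$. Consider two continuations that play $a_1,\dots,a_{i-1}$ and choose defaults after $d_i$. At $d_i$, the first plays $a_i$ if $g>0$, and the second plays $a_i$ if $g<0$. Otherwise they play $0$. Their values differ by $\sum_{o_{\le i}}|g|$, which is thus at most $R_t(b)$. Sum over $i$. ∎

## 4 Evaluating IDs

We approximate the recursion in Theorem 1 with three tools. The first is a sampling distribution that serves all vectors $b$ at once. The second estimates nested maxima and expectations within a segment. The third stores the advantage of the next segment in small tables, so that costs do not multiply across segments.

### 4.1 One sampling distribution per segment

A *network function* of a segment has the form

$$\varphi(o)=\sum_x\prod_C\psi_C(x_C)\prod_y\lambda_y(x_y,o_y).$$

Here $x$ ranges over configurations of the segment's random nodes, $C$ over the cliques of its junction tree, and $y$ over its observed nodes. The factors are rational and may have either sign. Evaluating $\varphi(o)$ takes one junction tree propagation.

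For fixed $a$, each entry of $M_{o,a}$ is a network function of $o$, with $\lambda_y(x_y,o_y)=\mathbf 1[x_y=o_y]$. So is each value node's contribution to an entry of $u_{o,a}$. Applying $S_i$ to one of these functions only replaces some $\lambda_y$ by $\mathbf 1[o_y=0]$.

List these functions and their images under $S_1,\dots,S_L$, for all plans, as a vector

$$\Phi(o)\in\mathbb Q^D,\qquad D\le(L+1)N(s^2+sn).$$

Let $\mathcal L$ be the real span of the coordinates of $\Phi$. It contains $G_b(\cdot,a)$ and every coordinate of $o\mapsto M_{o,a}b$, for all $b$ and $a$.

A *$\theta$-core* of a finite family of vectors $(\alpha_i)$ is a list $(\gamma_j)$ such that, for every real vector $z$,

$$e^{-\theta}\sum_i|\langle z,\alpha_i\rangle|\le\sum_j|\langle z,\gamma_j\rangle|\le e^{\theta}\sum_i|\langle z,\alpha_i\rangle|.$$

We use the following form of $\ell_1$ row sampling (Dasgupta *et al* 2009; see also Cohen and Peng 2015).

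**Row sampling.** *Given $m$ rational vectors of dimension $k$ and $\theta,\eta\in(0,1)$, one can find in polynomial time a list of $\mathrm{poly}(k,1/\theta,\log(1/\eta))$ positive multiples of them that is a $\theta$-core with probability at least $1-\eta$.*

The multipliers can be ratios of polynomially bounded integers. To see this, compute by linear programming

$$\sigma_i=\max\Big\{|\langle z,\alpha_i\rangle|:\sum_j|\langle z,\alpha_j\rangle|\le1\Big\}.$$

An Auerbach basis shows that $\sum_i\sigma_i\le k$. Sample $i$ with probability $p_i$ proportional to $\lceil m\sigma_i\rceil$. If $\sum_j|\langle z,\alpha_j\rangle|=1$, then $|\langle z,\alpha_i\rangle|/p_i$ has mean $1$ and lies in $[0,k+1]$. Hoeffding's inequality and a net argument give the statement.

The next lemma is in the spirit of the domain reduction of Bhattacharyya *et al* (2026).

**Lemma 1** *For a vector $\Phi$ of $D$ network functions, a $\theta$-core of $(\Phi(o))_o$ can be found with probability at least $1-\eta$. The time is polynomial in the size of the factors, $D$, $1/\theta$ and $\log(1/\eta)$.*

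**Proof.** Root the junction tree. For each observed $y$, attach a leaf carrying $\lambda_y$ to a clique containing $y$. Duplicate cliques so that no node has more than two children. At each node, concatenate the messages of the $D$ propagations. The resulting vector has dimension at most $Dw$ and depends only on the observations below the node. It is linear in the message of each child. At the root it is $\Phi(o)$.

Work upwards, keeping a core for the family of messages at each node. At a leaf, list the family. Suppose two children have cores of accuracies $\theta_1$ and $\theta_2$. Applying the node's bilinear map to all pairs gives a $(\theta_1+\theta_2)$-core: apply the defining inequality in one argument and then in the other. A node with one child is simpler.

Shrink each new list by row sampling, with $\theta$ and $\eta$ divided by the number of tree nodes. Errors and failure probabilities add. Each stored vector is an actual message times at most one multiplier per tree node, so bit lengths stay polynomial. ∎

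**Proposition 1** *In time $\mathrm{poly}(n,N,s,w,\log(1/\eta))$ one can construct a distribution $\nu$ on the configurations $o$ and a number $\Lambda$ with the same polynomial bound. The conditional distribution of each observed node given the earlier ones can be computed within this bound as well. With probability at least $1-\eta$,*

$$|\varphi(o)|\le\Lambda\,\nu(o)\,\|\varphi\|_1\qquad\text{for all }\varphi\in\mathcal L\text{ and all }o. \tag{5}$$

**Proof.** Take a $(\ln2)$-core of $(\Phi(o))_o$, and let $r$ be the polynomial bound on its length. Among its vectors choose a basis $\gamma_1,\dots,\gamma_k$ of their span such that every core vector has coordinates in $[-2,2]$. This is a barycentric spanner (Awerbuch and Kleinberg 2008). It is found in polynomial time by exchanging basis vectors as long as an exchange more than doubles the determinant.

Let $z_1,\dots,z_k$ be dual to this basis. A vector orthogonal to the core is orthogonal to every $\Phi(o)$. Hence $\Phi(o)=\sum_j\langle z_j,\Phi(o)\rangle\gamma_j$. Put

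$$\mu(o)=2\sum_j|\langle z_j,\Phi(o)\rangle|.$$

For $\varphi=\langle z,\Phi\rangle$, the core property gives $|\langle z,\gamma_j\rangle|\le2\|\varphi\|_1$. Therefore $|\varphi(o)|\le\mu(o)\|\varphi\|_1$. It also gives $\|\langle z_j,\Phi\rangle\|_1\le4r$, so $\|\mu\|_1\le8rD$.

Order the $p$ observed nodes consistently with the blocks; the case $p=0$ is trivial. For a prefix $\sigma$, let $\mu(\sigma)$ be the total mass of its extensions. Multiplying $\Phi$ by the indicator of $\sigma$ again gives network functions. Lemma 1 thus yields an estimate $\hat\mu(\sigma)$ within a factor $e^{1/(2p)}$.

Fix one random string for all these estimates. There are at most $(p+1)2^n$ prefixes, so at polynomial cost we can make all estimates correct simultaneously with the required probability.

Given $\sigma$, let the next value $y$ have probability proportional to $\hat\mu(\sigma y)$. Use the uniform distribution if these numbers all vanish. Along any $o$ with $\mu(o)>0$, each conditional probability is at least $e^{-1/p}\mu(\sigma y)/\mu(\sigma)$. Hence $\nu(o)\ge\mu(o)/(e\|\mu\|_1)$, and $\Lambda=24rD$ suffices. ∎

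Together, Theorem 1 and (5) give, for all $b$, $o$ and $a$,

$$|G_b(o,a)|\le L\Lambda\,\nu(o)\rho_t(b),\qquad \rho_{t+1}(M_{o,a}b)\le\Lambda\,\nu(o)\rho_t(b). \tag{6}$$

The first inequality follows from part 3 of the theorem. For the second, choose a linear functional $\ell$ with $|\ell|\le\rho_{t+1}$ everywhere and equality at $M_{o,a}b$. The function $o'\mapsto\ell(M_{o',a}b)$ lies in $\mathcal L$. By part 2, applied to the constant strategy $a$, its $\ell_1$ norm is at most $\rho_t(b)$. Now apply (5).

Note that $\nu$ was built without knowing $b$ or the norm $\rho_{t+1}$.

### 4.2 Sampling within a segment

Let $Y(o,a)$ be any payoff with $|Y|\le B$ on the support of $\nu$. Define $U_{L+1}=Y$ and

$$Q_i(o_{\le i},a_{\le i})=E_\nu[U_{i+1}\mid o_{\le i}]\quad(0\le i\le L),\qquad U_i(o_{\le i},a_{<i})=\max_{a_i}Q_i\quad(1\le i\le L).$$

Then $Q_0=\max_\delta E_\nu Y(o,\delta(o))$.

We estimate these quantities by recursive multilevel sampling (Giles 2008, Syed and Wang 2023, Şen *et al* 2026). The technique is known. We include a proof because we need explicit dependence on $N$ and samples that do not depend on $Y$.

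**Lemma 2** *Given a prefix $o_{\le i}$ of positive $\nu$-probability and an integer $h\ge0$, one can draw a tree of at most $360N^{12}8^h$ observation blocks, without reference to $Y$, with the following property. For every fixed $Y$ and $a_{\le i}$, the values of $Y$ at its leaves give an estimate of $Q_i$ with root mean square error at most $2^{-h}B$. The computation is polynomial in $N$ and the size of the tree, and does not use $B$.*

**Proof.** The estimators below are positively homogeneous in $Y$, so assume $B=1$. We construct $\hat Q_{i,h}$ and $\hat U_{i,h}$ with error at most $2^{-h}$, backwards in $i$. Set $\hat U_{i,0}=0$ for all $i$, and $\hat U_{L+1,h}=Y$ for $h\ge1$.

For $j=1,\dots,h+1$, average $9\cdot6^{h+1-j}$ independent copies of

$$\hat U_{i+1,j}-\hat U_{i+1,j-1}.$$

Within a copy, both terms use the same freshly drawn block $o_{i+1}$. Let $\hat Q_{i,h}$ be the sum of these averages.

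The expectations telescope, so the bias is at most $2^{-h-1}$. The $j$th difference has second moment at most $9\cdot4^{-j}$. The variance is therefore at most

$$\sum_j4^{-j}6^{-(h+1-j)}\le3\cdot4^{-h-1},$$

and the mean square error is at most $4^{-h}$.

Next let $e_i=\lceil\frac12\log_2|\Omega_{d_i}|\rceil$. For $h\ge1$ put $\hat U_{i,h}=\max_{a_i}\hat Q_{i,h+e_i}$, using one tree for all $a_i$. The squared error of a maximum is at most the sum of the squared errors. Thus the mean square error is again at most $4^{-h}$.

Suppose $\hat U_{i+1,j}$ uses at most $c8^j$ draws, where $c\ge1$. Then $\hat Q_{i,h}$ uses at most

$$\sum_j9\cdot6^{h+1-j}\cdot\tfrac54c8^j\le360c8^h.$$

Passing from $\hat U_{i+1}$ to $\hat U_i$ thus multiplies $c$ by at most $360\cdot8^{e_i}\le|\Omega_{d_i}|^{12}$. ∎

### 4.3 Passing advantages between segments

Call a rational vector *short* if its description has at most $\beta$ bits. The polynomial bound $\beta$ is fixed below. A function $\hat A_t$ is *$\zeta$-accurate* if

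$$|\hat A_t(b)-A_t(b)|\le\zeta\rho_t(b)\qquad\text{for all short }b.$$

At a sampled leaf we need $A_{t+1}$ only on the range of $M_{o,a}$, which has dimension at most $\kappa$. A fixed grid there would not suffice, since $\rho_{t+1}$ can vary exponentially with direction. We first adapt the coordinates, as is done for $\varepsilon$-kernels (Agarwal *et al* 2004).

Let $M$ be a transfer matrix of rank $k\ge1$, and let $0<\xi\le1$. Put $m=\lceil36k/\xi\rceil$, and let $\Gamma$ be the set of $y\in(\mathbb Z/m)^k$ with $\|y\|_\infty=1$. Write

$$\hat\rho(c)=\hat A_{t+1}(c)+\hat A_{t+1}(-c)+\tau\|c\|_1.$$

> Procedure `table`$(M,\hat A_{t+1},\xi)$:
>
> 1. Let $E$ consist of $k$ independent columns of $M$, each multiplied by $\tau$.
> 2. **While** some $y\in\Gamma$ has $\hat\rho(Ey)\le1/4$, choose $j$ with $|y_j|=1$ and replace column $j$ of $E$ by $2Ey$. Stop after at most $k(3n+4)$ replacements.
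> 3. For each $y\in\Gamma$, store $\hat A_{t+1}(Ey)$ rounded to a multiple of $1/m$.
> 4. Return the following function $\tilde A$. If $Mb=0$, its value is $0$. Otherwise write $Mb=\lambda Ec$ with $\lambda>0$ and $\|c\|_\infty=1$. Round $c$ to the nearest $y\in\Gamma$, and let $\tilde A(b)$ be $\lambda$ times the entry stored for $y$.

For $M=0$ the procedure returns the zero function.

Every vector queried here has bit length polynomial in $n$, $s$ and $\log(1/\xi)$, whatever answers $\hat A_{t+1}$ gives. The same holds for any product of the transfer matrices of segments $1,\dots,t$, applied to $\pm1$. Choose $\beta$ so that all these vectors are short.

**Lemma 3** *If $\hat A_{t+1}$ is $\zeta$-accurate with $\zeta\le1/4$, then for every real $b$,*

$$|\tilde A(b)-A_{t+1}(Mb)|\le(\zeta+\xi)\rho_{t+1}(Mb).$$

**Proof.** Write $\rho=\rho_{t+1}$. On short vectors, $\rho/2\le\hat\rho\le3\rho/2$. By (3), every initial column of $E$ has $\rho$-norm at most $1$. Replacements preserve this property and the column space.

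Fix a nonzero $k\times k$ minor of $E$. Its absolute value is initially at least $2^{-k(2n+2)}$, and each replacement doubles it. It never exceeds $2^{k(n+2)}$, since each column has $\ell_1$ norm at most $1/\tau$. Hence no more than $k(3n+4)$ replacements are possible. When Step 2 ends, therefore, $\rho(Ey)\ge1/6$ for all $y\in\Gamma$.

For $c$ and $y$ as in Step 4, we have $\rho(Ec-Ey)\le k/m$, and so $\rho(Ec)\ge1/12$. By (3), the stored entry differs from $A_{t+1}(Ec)$ by at most

$$\frac1m+\zeta\rho(Ey)+\frac km\le\zeta\rho(Ec)+\frac{3k}m\le(\zeta+\xi)\rho(Ec).$$

Multiply by $\lambda$. ∎

### 4.4 An algorithm

Put $\xi=\varepsilon/(10T^2)$. In each segment let $h$ be the least integer with

$$2^h\ge2(L+2)^2N\Lambda/\xi.$$

> Procedure `approxID`:
>
> 1. Compute all the functions $J_t^0$. Set $\hat A_{T+1}=0$.
> 2. **For** $t=T,\dots,1$:
>
>    (a) Construct $\nu$ by Proposition 1, with $\eta=1/(8T)$.
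>
>    (b) Draw and store $\lceil8(\beta+1+\ln(8T))\rceil$ independent trees for $Q_0$ by Lemma 2.
>
>    (c) For each leaf $o$ and each plan $a$, store $\tilde A_{o,a}=\mathtt{table}(M_{o,a},\hat A_{t+1},\xi)$.
>
>    (d) Define $\hat A_t(b)$ as the median of the trees' estimates for the payoff
>    $$Y_b(o,a)=\frac{G_b(o,a)+\tilde A_{o,a}(b)}{\nu(o)}.$$
> 3. If $\hat A_1(1)+\hat A_1(-1)\le\tau$, return $J_1^0(1)$. Otherwise return $J_1^0(1)+\hat A_1(1)$.

A decision rule may have exponentially many entries, so the policy is supplied as a procedure that uses the stored data. At decision $d_i$ of segment $t$ it acts as follows.

> Procedure `act`:
>
> 1. Let $b$ be the product of the transfer matrices of the completed segments, at their actual observations and decisions, applied to $1$.
> 2. If $\nu(o_{\le i})=0$, choose the default.
> 3. Otherwise draw a fresh tree by Lemma 2 and estimate $Q_i(o_{\le i},a_{\le i})$ for each $a_i$, using the payoff
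> $$Y'_b(o,a)=\frac{G_b(o,a)+\hat A_{t+1}(M_{o,a}b)}{\nu(o)}.$$
> 4. Choose an $a_i$ with the largest estimate.

**Theorem 2** *For every segmented ID and every $\varepsilon\in(0,1]$, `approxID` runs in time*

$$\mathrm{poly}(n,N,s,w,1/\varepsilon)\cdot(723\,\kappa T^2/\varepsilon)^{\kappa-1}.$$

*With probability at least $3/4$, both of the following hold.*

1. *The returned number is within $\varepsilon(V^+-V^-)$ of $V^+$.*
2. *The randomized policy `act` has expected utility at least $V^+-\varepsilon(V^+-V^-)$.*

*Given the stored tables, each call to `act` takes time $\mathrm{poly}(n,N,s,w,1/\varepsilon)$.*

**Proof.** *Accuracy of the advantages.* Let $\zeta_t=2(T+1-t)\xi$, which is at most $\varepsilon/5$. We show that if $\hat A_{t+1}$ is $\zeta_{t+1}$-accurate, then $\hat A_t$ is $\zeta_t$-accurate except with probability $1/(4T)$.

Condition on the data for later segments and on a distribution $\nu$ satisfying (5). The procedure `table` is deterministic. It therefore defines $\tilde A_{o,a}$ for every $(o,a)$, sampled or not, independently of the trees drawn in Step 2(b).

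Lemma 3 gives $|\tilde A_{o,a}(b)|\le2\rho_{t+1}(M_{o,a}b)$. By (6), the numerator of $Y_b$ vanishes wherever $\nu$ does, and elsewhere

$$|Y_b|\le(L+2)\Lambda\rho_t(b). \tag{7}$$

Let $Q_0(b)$ be the exact nested value of $Y_b$. By Lemma 3 and parts 1 and 2 of Theorem 1,

$$|Q_0(b)-A_t(b)|\le(\zeta_{t+1}+\xi)\max_\delta\sum_o\rho_{t+1}(M_{o,\delta(o)}b)\le(\zeta_{t+1}+\xi)\rho_t(b).$$

Thus the error inherited from later segments is not amplified.

For fixed $b$, Lemma 2, (7) and Markov's inequality show that each tree estimates $Q_0(b)$ within $\xi\rho_t(b)$ with probability at least $3/4$. The median of $K$ trees fails with probability at most $e^{-K/8}$. There are fewer than $2^{\beta+1}$ short vectors, so the median succeeds on all of them except with probability $1/(8T)$. This completes the induction.

All the $\hat A_t$ are therefore accurate, and all the distributions satisfy (5), with probability at least $3/4$. Assume this from now on.

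*The value.* Both $\hat A_1(1)$ and $\hat A_1(-1)$ have error at most $\varepsilon(R+\tau)/5$. If $R=0$, their sum is below $\tau$, and the algorithm returns $V^+$ exactly. Otherwise $R\ge4\tau$ by (1), so their sum is at least $2\tau$. The returned number then has error at most $\varepsilon R/4$.

*The policy.* Toss the coins of `act` in advance for every history. For a vector $b$ arising in its first step, this produces a random local strategy $\hat\delta$. Each $M_{o,a}b$ is short, so $Y'_b$ also satisfies (7). For this payoff, telescoping gives

$$Q_0-E_\nu Y'_b(o,\hat\delta(o))=\sum_{i=1}^LE_\nu[U_i-Q_i],$$

where the right side is evaluated along $\hat\delta$.

Each gap $U_i-Q_i$ is at most twice the largest estimation error at that decision. Its expectation over the fresh coins is at most $2\sqrt N\,2^{-h}(L+2)\Lambda\rho_t(b)$. The expected sum of the gaps is thus at most $\xi\rho_t(b)$.

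By Theorem 1(2), replacing $\hat A_{t+1}$ with $A_{t+1}$ changes the value of any local strategy by at most $\zeta_{t+1}\rho_t(b)$. Hence $\hat\delta$, followed by optimal continuations, has expected loss at most

$$(2\zeta_{t+1}+\xi)\rho_t(b)\le5T\xi\rho_t(b).$$

Let $\mathrm{loss}_t(b)$ be $\max_\Delta J_t(b,\Delta)$ minus the expected value of using `act` from segment $t$ onwards. Equation (2) gives

$$\mathrm{loss}_t(b)\le5T\xi\rho_t(b)+E\sum_o\mathrm{loss}_{t+1}(M_{o,\hat\delta(o)}b).$$

By induction and Theorem 1(2), $\mathrm{loss}_t(b)\le5T(T+1-t)\xi\rho_t(b)$. The total loss is at most $\varepsilon(R+\tau)/2$, which is at most $\varepsilon R$ when $R>0$. When $R=0$, every policy is optimal.

*Running time.* Each segment stores polynomially many leaves. Evaluating $\hat A_t$ uses inference in segment $t$ and lookups in its own tables. It does not call $\hat A_{t+1}$. The stored entries are rounded, so their bit lengths do not grow from one segment to the next. Thus one evaluation takes polynomial time, and so does one call to `act`.

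Building a table takes $\mathrm{poly}(n,s)\,|\Gamma|$ evaluations of $\hat A_{t+1}$. Finally, $|\Gamma|\le2k(2m+1)^{k-1}$, where $k\le\kappa\le s$ and $2m+1\le723\kappa T^2/\varepsilon$. ∎

Taking $T=1$ removes all conditions on the order of observation.

**Corollary 1** *For an arbitrary ID, error $\varepsilon(V^+-V^-)$ can be achieved in time polynomial in $n$, $1/\varepsilon$, the number of joint decisions, and the total table size of a given junction tree for its random nodes without information arcs. In particular, the scheme is fully polynomial for binary IDs with $O(\log n)$ decisions and a junction tree of width $O(\log n)$.*

## 5 An example and an application

Consider a plant operated for $T$ days. On day $t$ it has a hidden binary regime $g_t$, which depends on $g_{t-1}$, and a status $y_t$ with 100 values. It also has $m$ hidden binary components arranged in a tree. Each component depends additionally on $g_t$ and $y_{t-1}$, and has a binary sensor.

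The operator reads half the sensors, chooses one of two test modes, reads the other half, and decides whether to repair. The status $y_t$ depends on $y_{t-1}$, the root component and the repair, and is known the next day. The day's utility depends on $y_t$ and the two decisions.

All $mT$ sensors are relevant parents of the last decision, because the hidden regimes connect them. Zhang's evaluation functional therefore has at least $2^{mT}$ entries.

With one segment per day, the interfaces are $Z_t=\{g_t,y_t\}$. We have $N=4$, $s=w=200$ and $\kappa\le2$. Theorem 2 gives time polynomial in $n$ and $1/\varepsilon$. If the best and worst policies differ by $10^{-12}$, the loss is at most $10^{-12}\varepsilon$.

The next application depends on measuring error against the stake. Take two IDs $\mathcal N_0,\mathcal N_1$ with the same graph, frames and segmentation but different CPTs. Define their *experimental distance* as

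$$\max_\Delta d_{\mathrm{TV}}(P_0^\Delta,P_1^\Delta),$$

where $P_j^\Delta$ is the distribution of the observed nodes under policy $\Delta$. It measures how well an adaptive experimenter can tell the two models apart.

**Corollary 2** *The experimental distance can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $\mathrm{poly}(n,N,s,w,1/\varepsilon)\cdot O(\kappa T^2/\varepsilon)^{2\kappa-1}$.*

**Proof.** Discard the value nodes. Add to the first segment a hidden fair bit that selects the model. In a new last segment, add a decision that guesses the bit, with utility $1$ if correct and $-1$ otherwise. Then $V^+$ is the experimental distance and $V^-=-V^+$.

The bit at most doubles $s$ and $w$. The transfer matrices of the inner segments are block diagonal in it, so $\kappa$ at most doubles too. Apply Theorem 2 with $\varepsilon/2$. ∎

## 6 Limits of the reduction

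Exact evaluation is #P-hard already for $T=1$, $N=2$ and $w=4$. This follows by applying the construction in Corollary 2 to two product distributions, whose total variation distance is #P-hard to compute (Bhattacharyya *et al* 2023). We now show that approximation also has limits.

### 6.1 Each parameter is needed

**Proposition 2** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the bound in Theorem 2 cannot be made polynomial in $\kappa$, and none of $N,s,w$ can be replaced by its logarithm.*

**Proof.** We use the random-clause chain of Park and Darwiche (2004). Given a formula with $p$ variables and $q$ clauses, let decisions $d_1,\dots,d_p$ assign the variables. A hidden node $c_0$ picks a uniformly random clause. The node $c_i$ copies $c_{i-1}$, unless $d_i$ satisfies that clause, in which case it takes an absorbing value "satisfied". The utility is $1$ if $c_p$ is satisfied and $0$ otherwise. An approximation with $\varepsilon=1/(3q)$ decides satisfiability.

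Consider three segmentations. In each, $w\le(q+1)^2$.

- With a single segment, $s=\kappa=1$ and $N=2^p$.
- With $d_i$ and $c_i$ in segment $i$, we have $N=2$ and $\kappa\le s\le q+1$.
- Put $d_i$ in segment $i$ together with new observed copies of $d_1,\dots,d_{i-1}$, and put the chain in a last segment. Then $N=2$, $\kappa=1$ and $s=2^p$.

These prove the claims for $N$, $\kappa$ and $s$ respectively.

For $w$, take a single segment that evaluates the formula on hidden fair bits. Add one binary decision. Give utility $1$ if the decision is $1$ and the formula is true, and $0$ otherwise. Here $V^+=R$, so an estimate with $\varepsilon=1/2$ is positive exactly when the formula is satisfiable. ∎

### 6.2 Easy inference is not enough

One might hope to dispense with segmentations when all variables are binary and the whole underlying network, decision nodes included, has bounded treewidth. The next theorem rules this out unless $\mathrm{PSPACE}=\mathrm{BPP}$. Its proof adapts the index checks used for quantified formulas by Atserias and Oliva (2014).

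**Theorem 3** *It is PSPACE-hard to distinguish $V^+=1$ from $V^+\le1/2$ for IDs with binary variables and one $\{0,1\}$-valued utility, even if the moral graph formed after deleting the information arcs has treewidth at most $33$.*

**Proof.** A *game* consists of a 3-CNF formula and an ordered list of its variables. Each variable is either a fair coin or is chosen with knowledge of all earlier variables. The value is the largest achievable probability of satisfying the formula.

Every PSPACE language has a public-coin interactive proof with perfect completeness (Shamir 1992). Encode the verifier's computation with variables chosen at the end. It follows that distinguishing games of value $1$ from games of value at most $1/2$ is PSPACE-hard.

We maintain a path decomposition $B_1,\dots,B_m$ with bags of size at most $k$, where $k$ is a power of two. Every clause is assigned to its own bag, which contains its variables. Initially every bag contains all variables.

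Suppose $k\ge64$. Give each variable a slot in $\{1,\dots,k\}$ so that slots within a bag are distinct. Represent each variable by itself in its first bag, and by a new chosen copy in each later bag that contains it. Write $y_{j,l}$ for the representative in bag $j$ and slot $l$.

After all the old variables are set, the player chooses the copies. Next, uniformly random slots $r_1,\dots,r_{m-1}$ are drawn, each encoded by $\log_2k$ coins. The player then chooses bits $c_1,\dots,c_{m-1}$.

Impose each old clause on the representatives in its bag. Whenever slot $l$ holds the same variable in $B_j$ and $B_{j+1}$, also impose

$$(r_j=l)\Rightarrow(y_{j,l}=c_j),\qquad(r_j=l)\Rightarrow(y_{j+1,l}=c_j).$$

Each implication is a pair of clauses. Split these into chains of 3-clauses in the usual way, with the auxiliary variables chosen last.

If the old value is $1$, honest copying achieves value $1$. If the old assignment violates a clause, then either a copied clause fails or two adjacent representatives differ. In the latter case an implication fails with probability at least $1/k$. Thus an old value of at most $1-\eta$ becomes at most $1-\eta/k$.

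To decompose the new formula, process the old bags in order. While processing $B_j$, keep $r_{j-1},c_{j-1},r_j,c_j$ and the at most three representatives in its clause. Visit the representatives one at a time, together with their chains, keeping two auxiliary variables at a time. This gives $O(mk\log k)$ bags of size at most $2\log_2k+8$.

Round this size up to a power of two and repeat until $k\le32$. After the first round, the sizes are decreasing powers of two bounded by $O(\log k)$. Their product is $2^{O((\log\log k)^2)}$. Hence the final game has polynomial size and an inverse polynomial gap. Play polynomially many independent copies in sequence and require all to be won. This restores the gap between $1$ and $1/2$ without enlarging any bag.

Finally, turn coins into random nodes and chosen variables into decision nodes that see all earlier variables. Add a chain of hidden binary nodes computing the conjunction of the clauses in bag order, and let the last one determine the utility. Adding two chain nodes to each bag gives bags of size at most $34$. ∎

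## 7 Comparisons with previous methods

### 7.1 Comparisons with ID and planning algorithms

The reductions of Cooper (1988), Shachter and Peot (1992) and Zhang (1998) are exact and accept any inference algorithm. Their query tables range over a decision's parents or relevant parents. Our method needs a junction tree to build $\nu$, but it never forms those tables.

Mauá *et al* (2012) give a deterministic fully polynomial scheme for limited memory IDs of bounded treewidth and cardinality. Their treewidth counts information arcs, so it bounds the number of observations per decision. Their guarantee is relative error for non-negative utilities.

Sparse sampling (Kearns *et al* 2002) avoids enumerating observations, at a cost exponential in the horizon. Rust (1997) shares samples across states to keep dynamic programming polynomial, an idea that Step 2(b) also uses.

For partially observed processes, Burago *et al* (1996) obtain polynomial time when each observation is compatible with boundedly many states. Bounded $\kappa$ generalizes that condition. Golowich *et al* (2022) obtain quasipolynomial time under an incomparable observability assumption. These two algorithms work with explicitly listed observations, and all four planning results bound absolute error. Used to achieve error $\varepsilon R$, their bounds deteriorate with $1/R$, which can be exponential in $n$.

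### 7.2 Comparisons with algorithms for total variation

The closest results that handle cancellation concern total variation distance. Bhattacharyya *et al* (2026) give a fully polynomial randomized scheme for weighted tree automata on a common tree. Fu (2026) gives deterministic relative approximations for mixtures of Markov chains and for latent-tree Ising models.

In ID terms, these problems have one binary decision, made after all observations. Theorem 2 allows arbitrarily many decisions, which may change what is observed next. Corollary 2 correspondingly extends relative approximation from passive observation to adaptive experiments.

Row sampling, multilevel sampling and adapted grids are borrowed as indicated above. The telescoping in (4) is a form of the performance difference identity (Kakade and Langford 2002). The new step is the pair of bounds in (6), which control every sampled payoff by the stake for all interface vectors at once. Together with Theorem 1(2), they let one sample be reused while errors only add across segments. We know of no earlier polynomial-time scheme with this guarantee for multistage IDs with many relevant observations.

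## 8 Conclusions

The exponential cost of relevant observations disappears under approximation, even when error is measured against the difference between the best and worst policies. For bounded $\kappa$, the remaining cost is polynomial in the cost of inference within a segment, the number of its plans and the size of its interface. Theorem 3 shows that tractable inference in the underlying network cannot replace these conditions.

The polynomials in Theorem 2 have high degree, and we make no claim of practical efficiency. We have also taken the segmentation as given. Finding good segmentations and removing the randomness are left open.

## References

Agarwal, P. K., Har-Peled, S., and Varadarajan, K. R. (2004). Approximating extent measures of points. *Journal of the ACM* 51.

Atserias, A., and Oliva, S. (2014). Bounded-width QBF is PSPACE-complete. *Journal of Computer and System Sciences* 80.

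Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74.

Bhattacharyya, A., Cormode, G., Fu, Y., and Meel, K. S. (2026). Total variation distance estimation through domain reduction. arXiv:2609.18707.

Bhattacharyya, A., Gayen, S., Meel, K. S., Myrisiotis, D., Pavan, A., and Vinodchandran, N. V. (2023). On approximating total variation distance. *IJCAI*.

Burago, D., de Rougemont, M., and Slissenko, A. (1996). On the complexity of partially observed Markov decision processes. *Theoretical Computer Science* 157.

Cohen, M. B., and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.

Cooper, G. F. (1988). A method for using belief networks as influence diagrams. *Workshop on Uncertainty in Artificial Intelligence*.

Dasgupta, A., Drineas, P., Harb, B., Kumar, R., and Mahoney, M. W. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing* 38.

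Fu, Y. (2026). On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Golowich, N., Moitra, A., and Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Howard, R. A., and Matheson, J. E. (1984). Influence diagrams. In *Readings on the Principles and Applications of Decision Analysis*, Vol. II.

Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Mauá, D. D., de Campos, C. P., and Zaffalon, M. (2012). The complexity of approximately solving influence diagrams. *UAI*. arXiv:1210.4890.

Park, J. D., and Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research* 21.

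Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica* 65.

Şen, B., Hu, Y., and Kuhn, D. (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

Shachter, R. D., and Peot, M. A. (1992). Decision making using probabilistic inference methods. *UAI*.

Shamir, A. (1992). IP = PSPACE. *Journal of the ACM* 39.

Syed, Y., and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*. arXiv:2301.04095.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57.

Zhang, N. L. (1998). Probabilistic inference in influence diagrams. *UAI*. arXiv:1301.7416.
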